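# A One-Pass Dichotomy for the Distance of a Data Stream to Avoiding Short Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance of a stream to sortedness can be approximated in polylogarithmic space. We determine which other properties behave this way, among all properties defined by forbidding subsequences of bounded length over an arbitrary alphabet. For each such property, exactly one of two things is true. Either the number of deletions needed to satisfy it can be $(1+\epsilon)$-approximated deterministically in one pass with $\mathrm{poly}(1/\epsilon,\log n,\log m)$ bits, on streams of length $n$ over any $m$ letters, or deciding in one pass whether this number is zero requires $\Omega(n)$ bits on some set of $n$ letters, even with randomness. A combinatorial parameter, the width, tells the two cases apart. The deterministic algorithm is non-uniform and has no time bound. A randomized version also has polylogarithmic time per item, given a test on words of constant length. For properties defined by forbidden pairs, we give a deterministic $(2+\epsilon)$-approximation whose space is only quadratic in the width. Finally, we show that the dichotomy fails if the forbidden subsequences may be arbitrarily long.

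## 1 Introduction

A standard measure of how well a sequence $x$ satisfies a property $P$ is the least number of items whose deletion leaves a sequence in $P$. We denote it by $\mathrm{ED}_P(x)$. When $P$ is sortedness, this is the distance to monotonicity.

A sequence is sorted when it has no inverted pair. Many other requirements on ordered data also have the form "no $k$ items, read in order of arrival, form a forbidden word." Examples are convexity, unimodality, being a merge of a few sorted sequences, avoiding a permutation pattern, and having no duplicates. For which of these can $\mathrm{ED}_P$ be approximated in small space?

One condition is clearly necessary. A multiplicative approximation reveals whether $\mathrm{ED}_P(x)=0$, so $P$ itself must be recognizable in small space. We show that for forbidden words of bounded length this condition is also sufficient, even when the recognizer is randomized and its space is barely sublinear.

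**Previous Results.** Gopalan, Jayram, Krauthgamer and Kumar [10] approximated the distance to monotonicity within $4+\epsilon$ in polylogarithmic space, using randomness. Ergun and Jowhari [6] obtained the factor $2+\epsilon$ deterministically. They also proved, independently of Gál and Gopalan [8], that deterministic approximation of the longest increasing subsequence takes $\Omega(\sqrt n)$ space. Saks and Seshadhri [15] reached $1+\epsilon$ for the distance with a randomized algorithm that works in every partial order. Naumovitz and Saks [12] reached $1+\epsilon$ deterministically for a total order. These algorithms rely on the structure of increasing sequences. Berendsohn [2] studied the space needed to detect a fixed permutation pattern in a stream.

Classification theorems are known for problems that do not depend on the order of the stream, such as sums of functions of frequencies [4]. The closest to ours are those of Sharma and Velusamy [16] and of Brakensiek, Putterman, Sharma and Velusamy [3]. They relate the streaming complexity of constraint satisfaction, and of its minimization version, to a parameter called non-redundancy. Our width is an ordered analogue of that parameter. In their setting, once an assignment is fixed, the cost is a sum over individual items. In ours the violations are ordered tuples, which may occur at every distance scale and which a uniform sample of items can miss entirely.

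**Our contributions.** Call a word irreducible if deleting any of its letters changes the set of legal continuations. The width $w$ of $P$ is the supremum of the lengths of irreducible words. Let $k$ be the maximum length of a minimal forbidden word. Our main result, Theorem 4.1, is the following dichotomy for finite $k$.

- If $w$ is finite, then $\mathrm{ED}_P$ can be $(1+\epsilon)$-approximated deterministically in one pass with $\epsilon^{-2w}(\log nm)^{O(kw)}$ bits, on streams over any $m$ letters.
- If $w$ is infinite, then randomized one-pass recognition of $P$ requires $\Omega(n)$ bits on some set of $n$ letters.

So no property of this kind has intermediate complexity, such as $\sqrt n$. For none of them does randomness, or a larger approximation factor, make the difference between polylogarithmic and larger space.

The deterministic bound concerns only the memory kept between items, which is the quantity that streaming lower bounds measure. We also give an explicit randomized algorithm that stores $\epsilon^{-w}(\log n)^{O(kw)}$ items. It takes polylogarithmic time per item, provided that one can compare the legal continuations of two words of constant length.

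Three further results complete the picture.

- When $k\le2$, the factor $2+\epsilon$ of [6] can be achieved deterministically while storing $O(\epsilon^{-2}w^2\log^5 n)$ items. Since recognition needs $\Omega(\min(w,n))$ bits, the two tasks are polynomially related even when the width grows with $n$.
- The exponent $w$ of $1/\epsilon$ in the randomized algorithm cannot in general be lowered below $w-2$.
- The dichotomy is false for infinite $k$. The proof adapts the lower bound method of [6].

## 2 Preliminaries

Let $\Sigma$ be a finite or infinite alphabet. A *property* is a set $P\subsetneq\Sigma^*$ that contains the empty word and is closed under taking subsequences. A word is *forbidden* if it is not in $P$ but all its proper subsequences are. The *arity* $k$ of $P$ is the supremum of the lengths of forbidden words.

An algorithm knows an upper bound $n\ge2$ on the length of the stream. An $\alpha$-approximation is a number in $[\mathrm{ED}_P(x),\alpha\,\mathrm{ED}_P(x)]$. We take $\epsilon\in(0,1]$. Space means the memory retained between consecutive letters.

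The *state* of a word $x$ is $[x]=\{v: xv\in P\}$. The empty word has state $P$, and $[x]=\emptyset$ exactly when $x\notin P$. For a state $u$, put $u\cdot y=\{v:yv\in u\}$, so that $[x]\cdot y=[xy]$. Closure under subsequences gives

$$u\supseteq u'\ \text{ and }\ y\text{ is a subsequence of }y'\quad\Longrightarrow\quad u\cdot y\supseteq u'\cdot y'. \tag{1}$$

We identify a set of positions in a word with the subsequence that it spells.

**Definition 2.1.** A word is *irreducible* if no proper subsequence has the same state. The *width* $w$ of $P$ is the supremum of the lengths of irreducible words. A *basis* of $x$ is a shortest subsequence with state $[x]$.

Forbidden words are irreducible, so $k\le w$. Bases are irreducible, so they have at most $w$ letters.

**Fact 2.1.** For every state $u$ and word $y$ there is a set $B$ of at most $w$ positions of $y$ such that $u\cdot A=u\cdot y$ for every set of positions $A\supseteq B$.

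*Proof.* Write $u=[x]$, let $B$ be the part of a basis of $xy$ that lies in $y$, and apply (1). ∎

Here are some examples.

- Being a chain in a given partial order has width at most 2, since a nonempty chain has the state of its last letter.
- Being a merge of $r$ sorted sequences has width at most $\binom{r+1}2+1$. The forbidden words are the decreasing sequences of length $r+1$. From a word in $P$ it suffices to keep, for each $j\le r$, a decreasing subsequence of length $j$ with the largest last value.
- Having no repeated letter has arity 2, and has infinite width when $\Sigma$ is infinite.

Finite width is preserved by unions and intersections of two properties: keep a basis for each. It is also preserved by concatenation $P_1P_2$: keep a $P_1$-basis of the longest prefix in $P_1$, the next letter, and a $P_2$-basis of the rest.

## 3 Approximating the distance to a property of finite width

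Throughout this section $w$ is finite. Let $N=2^h$ be the least power of two that is at least $n$, and put

$$\eta=\frac{\epsilon}{8(h+1)},\qquad \mathcal D=\{1,2,4,\dots,N\}.$$

In Sections 3.2–3.5 we pad the stream to length $N$ with a blank letter that $P$ ignores. This does not change $k$, $w$ or the distance. Constant factors in those sections may depend on $w$. A *dyadic interval* is a subset of $\{1,\dots,N\}$ of the form $(a2^\ell,(a+1)2^\ell]$.

### 3.1 Outline of the approach

The distance is the cost of a shortest path through the states, where keeping a letter is free and skipping it costs 1. There are too many states to track. We look for a small set of states through which some nearly optimal path passes.

Consider a block in which a solution keeps a set $I$ and deletes $c$ letters. We construct a random set $R$ of positions, independent of the input, with two features. First, $R$ contains only polylogarithmically many of the deleted positions. Second, after $\eta c$ further deletions, $I$ restricts the future no more than $I\cap R$ does. We may therefore assume that the solution leaves the block in the state reached by $I\cap R$.

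The set $R$ may be far too large to store. However, $I\cap R$ is obtained from $R$ by few deletions, and finite width implies that few deletions lead to few states.

### 3.2 A sample that is independent of the input

Fix a word. For sets $A,\tau$ of its positions, say that $A$ *covers* $\tau$ *from* $u$ if $u\cdot A\subseteq u\cdot\tau$. This relation is transitive, and by (1) it is preserved when $A$ grows. We begin with a weighted variant of the sampling lemma of Gärtner and Welzl [9].

**Lemma 3.1.** Let $A_1,\dots,A_s$ be sets of positions and let $u$ be a state. Select each index $i$ independently with probability $p_i$, and let $U$ be the union of the selected sets. Then
$$\sum_i p_i\Pr[\,U\text{ does not cover }A_i\text{ from }u\,]\le w.$$

*Proof.* Let $U_i$ be the union of the selected sets with index other than $i$. If $U$ does not cover $A_i$, then neither does $U_i$. Also, $U_i$ is independent of the selection of $i$. So the sum is at most the expected number of selected $i$ for which $U_i$ does not cover $A_i$.

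Take $B\subseteq U$ from Fact 2.1, and choose at most $w$ selected indices whose sets together contain $B$. Every other selected $i$ has $B\subseteq U_i\subseteq U$, and hence $u\cdot U_i=u\cdot U\subseteq u\cdot A_i$. ∎

Our sample is clustered at all scales, like those used to find monotone patterns in [13]. For $0\le j\le k$, put $\theta_j=8^{j-k}/2$ and $\kappa_j=2w/\theta_j$. For a dyadic interval $J$ and $d\in\mathcal D$, let $R_0(J,d)=\emptyset$. For $j\ge1$ use the following procedure, in which all random choices are independent.

**Procedure $R_j(J,d)$**

1. For each dyadic $Z\subseteq J$ and each $\mu\in\mathcal D$, form a set $T(Z,\mu)$. If $|Z|=1$, it is $Z$ for $\mu=1$ and empty otherwise. If $Z$ has left and right halves $Z'$ and $Z''$, it is $R_{j-1}(Z',\mu)\cup R_{j-1}(Z'',\mu)$.
2. Select each pair $(Z,\mu)$ with probability $\min(1,\kappa_j\mu/d)$.
3. Return the union of $T(Z,\mu)$ over the selected pairs.

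**Lemma 3.2.** Let $L_j=(h+1)^{2j}\kappa_1\cdots\kappa_j$.

(i) Each position lies in $R_j(J,d)$ with probability at most $L_j/d$.

(ii) Let $u$ be a state and $I\subseteq J$. Let $M$ be a family of at most $d$ disjoint nonempty subsets of $I$, each of size at most $j$. The expected number of members of $M$ that $I\cap R_j(J,d)$ does not cover from $u$ is at most $\theta_jd$.

*Proof.* Both parts are trivial for $j=0$, and we use induction.

(i) A position lies in $Z$ for at most $(h+1)^2$ pairs $(Z,\mu)$. Each such pair contributes it with probability at most $(\kappa_j\mu/d)(L_{j-1}/\mu)$.

(ii) Let $M_Z$ consist of the members of $M$ whose smallest enclosing dyadic interval is $Z$. Consider only those $Z$ with $M_Z\neq\emptyset$. Let $\mu_Z$ be the least power of two that is at least $|M_Z|$, so that $\sum_Z\mu_Z\le2d$. Put $A_Z=I\cap T(Z,\mu_Z)$. If $\tau\in M_Z$ is not covered, then either $A_Z$ does not cover $\tau$, or $I\cap R_j(J,d)$ does not cover $A_Z$. We bound the two kinds of failure separately.

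If $|Z|=1$, then $A_Z=Z=\tau$, and the first kind cannot occur. Otherwise each $\tau\in M_Z$ splits into nonempty parts $\tau'\subseteq Z'$ and $\tau''\subseteq Z''$, each of size at most $j-1$. The set $A_Z$ splits likewise into independent parts $A'$ and $A''$.

By induction, the expected number of $\tau'$ that $A'$ does not cover from $u$ is at most $\theta_{j-1}\mu_Z$. Conditioning on $A'$, the same bound holds for the number of $\tau''$ that $A''$ does not cover from the state $u\cdot A'$. When both parts are covered,
$$u\cdot A_Z=(u\cdot A')\cdot A''\subseteq(u\cdot A')\cdot\tau''\subseteq(u\cdot\tau')\cdot\tau''=u\cdot\tau .$$
So the expected number of failures of the first kind is at most $\sum_Z2\theta_{j-1}\mu_Z\le\theta_jd/2$.

For the second kind, condition on all the sets $T(Z,\mu)$. Let $p_Z$ be the probability of selecting $(Z,\mu_Z)$. If $p_Z=1$, then $A_Z$ is certainly covered. Otherwise $|M_Z|\le\mu_Z=p_Zd/\kappa_j$. Lemma 3.1, applied to the sets $A_Z$, bounds the expected number of failures of the second kind by $wd/\kappa_j=\theta_jd/2$. ∎

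### 3.3 Rounding to a small set of states

Put
$$\rho=w(h+1)+2,\qquad t=\lceil 8k\rho L_k/\eta\rceil=O(h^{2k+2}/\epsilon).$$
Let $y$ be a word whose positions form a dyadic interval $J$. A *skeleton of scale $d$* is the union of $\rho$ independent copies of $R_k(J,d)$.

**Lemma 3.3.** Let $u$ be a state, let $I\subseteq J$, and suppose $c=|J\setminus I|\ge k/\eta$. Let $d$ be the largest power of two that is at most $\eta c/k$. With probability at least $1/2$, a skeleton $R$ of scale $d$ satisfies both of the following.

(i) $|R\setminus I|\le t$.

(ii) There is $I'\subseteq I$ with $|I\setminus I'|\le\eta c$ and $u\cdot I'\supseteq u\cdot(I\cap R)$.

*Proof.* By Lemma 3.2(i), the expectation of $|R\setminus I|$ is at most $c\rho L_k/d\le t/4$. So (i) fails with probability at most $1/4$.

By Fact 2.1, there are at most $(N+1)^w\le2^{\rho-2}$ states of the form $\sigma=u\cdot A$ with $A\subseteq I$. For such a $\sigma$, call $\tau\subseteq I$ *$\sigma$-bad* if $|\tau|\le k$ and $u\cdot\tau\not\supseteq\sigma$. Bad sets are nonempty because $u\supseteq\sigma$. Call $\sigma$ *heavy* if there are $d$ disjoint $\sigma$-bad sets.

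Fix a heavy $\sigma$ and $d$ such sets. By Lemma 3.2(ii) with $\theta_k=1/2$, the intersection of $I$ with one copy of $R_k(J,d)$ covers at least one of them with probability at least $1/2$. If it covers $\tau$, then $u\cdot(I\cap R)\subseteq u\cdot\tau$, and so $u\cdot(I\cap R)\ne\sigma$. Therefore $\Pr[u\cdot(I\cap R)=\sigma]\le2^{-\rho}$. By a union bound, with probability at least $3/4$ the state $\sigma=u\cdot(I\cap R)$ is not heavy.

In that case, delete from $I$ a maximal disjoint family of $\sigma$-bad sets. This removes at most $kd\le\eta c$ positions, and the remainder $I'$ contains no $\sigma$-bad set. Suppose that some word $v$ lies in $\sigma$ but not in $u\cdot I'$. Write $u=[x]$. The word $xI'v$ contains a forbidden word, whose part $\tau$ inside $I'$ has at most $k$ positions. Then $v\notin u\cdot\tau$, so $\tau$ is $\sigma$-bad, a contradiction. ∎

Fix a set $\Sigma_0$ of at most $m$ letters that contains the letters of the padded stream. Let $\mathcal S=\{[x]:x\in\Sigma_0^*\}$, so that $|\mathcal S|\le(m+1)^w$. For $y\in\Sigma_0^*$ and $u,\sigma\in\mathcal S$, define
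$$c_y(u,\sigma)=\min\{|y|-|z| : z\text{ is a subsequence of }y,\ u\cdot z\supseteq\sigma\}.$$
This is finite exactly when $u\supseteq\sigma$. By (1), it does not increase when $u$ grows, and

$$c_{yz}(u,\sigma)=\min_{\nu\in\mathcal S}\bigl(c_y(u,\nu)+c_z(\nu,\sigma)\bigr),\qquad \mathrm{ED}_P(y)=\min_{\emptyset\ne\sigma\in\mathcal S}c_y(P,\sigma). \tag{2}$$

For a set $Q$ of states and a family $\mathcal R$ of words, put
$$Q\oplus\mathcal R=Q\cup\{u\cdot z: u\in Q,\ z\text{ is a member of }\mathcal R\text{ with at most }t\text{ letters deleted}\}.$$

**Definition 3.1.** A family $\mathcal R$ of subsequences of $y$ is *good* for $y$ if for all $u\supseteq\sigma$ in $\mathcal S$ there is $\sigma'\in\{u\}\oplus\mathcal R$ with
$$\sigma'\supseteq\sigma\qquad\text{and}\qquad c_y(u,\sigma')\le(1+\eta)\,c_y(u,\sigma).$$

Let $g_0=\lceil2w\log_2(m+1)\rceil+2h$. A *random family* for $y$ consists of $y$ itself and $g_0$ independent skeletons of each scale $d\in\mathcal D$. It has at most $g=1+(h+1)g_0$ members.

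**Lemma 3.4.** A random family is good for $y$ with probability at least $1-N^{-2}$.

*Proof.* Fix $u\supseteq\sigma$, and let $I$ attain $c=c_y(u,\sigma)$. If $c<k/\eta$, then $c\le t$, and $\sigma'=u\cdot I$ works.

Otherwise, except with probability $2^{-g_0}$, some skeleton $R$ of the family satisfies Lemma 3.3. Take $\sigma'=u\cdot(I\cap R)$. It contains $u\cdot I\supseteq\sigma$. It lies in $\{u\}\oplus\mathcal R$ by (i), and its cost is at most $(1+\eta)c$ by (ii). A union bound over the pairs $u,\sigma$ finishes the proof. ∎

The next lemma uses the counting method of Clarkson and Shor [5].

**Lemma 3.5.** Let $\mathcal R_1,\dots,\mathcal R_q$ be families of at most $g$ words each, where $q\le h+1$. Then $\{P\}\oplus\mathcal R_1\oplus\dots\oplus\mathcal R_q$, evaluated from left to right, has at most
$$K=e\,((h+1)g+1)^w(wt+1)^w=O\bigl(\epsilon^{-w}(\log nm)^{(2k+5)w}\bigr)$$
elements.

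*Proof.* Each element is $[z_1\cdots z_q]$, where $z_i$ is empty or is a member of $\mathcal R_i$ with at most $t$ deletions. A basis meets at most $w$ of the $z_i$, and the others can be discarded without changing the state. So the state arises by deleting at most $s=wt$ letters from a concatenation $z$ of at most $w$ members of the families. There are at most $(qg+1)^w$ choices of $z$.

Fix $z$, and keep each of its letters independently with probability $1/(s+1)$. Consider a state $[z\setminus D]$ with $|D|\le s$, and a basis $B$ of $z\setminus D$. With probability at least
$$(s+1)^{-w}\Bigl(1-\frac1{s+1}\Bigr)^s\ge\frac{(s+1)^{-w}}e,$$
the kept set contains $B$ and avoids $D$. It then has exactly this state. These events are disjoint for different states, so there are at most $e(s+1)^w$ such states. ∎

### 3.4 A randomized algorithm

An *inclusion test* takes two words $y,z$ of length at most $w+1$ and decides whether $[y]\supseteq[z]$. We name each state by a word of at most $w$ letters. For a letter $a$, a constant number of tests then finds a name for $u\cdot a$ and computes $c_a(u,\sigma)\in\{0,1,\infty\}$.

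If an inclusion fails, it fails on a continuation of length at most $k$. So when the forbidden words form a semialgebraic set, quantifier elimination reduces the test to a constant number of arithmetic operations and comparisons.

Let $\Sigma_0$ be the set of letters of the padded stream $x_1\cdots x_N$, and take $m=N$. The algorithm does not need to know $\Sigma_0$. For $i\ge1$, let $i^-$ be $i$ minus the largest power of two dividing $i$. Let $\mathcal R_i$ be a random family for the block of the stream at positions $(i^-,i]$.

**Main Algorithm.** Start with $Q_0=\{P\}$ and $F_0(P)=0$. When $x_i$ arrives:

1. Set $Q_i=Q_{i^-}\oplus\mathcal R_i$.
2. For each $\sigma\in Q_i$, set $F_i(\sigma)=\min_{u\in Q_{i-1}}\bigl(F_{i-1}(u)+c_{x_i}(u,\sigma)\bigr)$.

If the stream ends at position $i$, output $E_i=\min\{F_i(\sigma):\emptyset\neq\sigma\in Q_i\}$.

**Lemma 3.6.** Suppose every $\mathcal R_i$ is good. Let $(a,b]$ be a dyadic interval of length $2^\ell$, holding the word $y$. Then for all $u\in Q_a$ and $\sigma\in Q_b$,
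$$F_b(\sigma)\le F_a(u)+(1+\eta)^\ell c_y(u,\sigma).$$

*Proof.* The case $\ell=0$ is Step 2. For $\ell\ge1$ we may assume $c_y(u,\sigma)$ is finite. Let $i$ be the midpoint, and let $y',y''$ be the two halves. Then $i^-=a$, so $Q_i=Q_a\oplus\mathcal R_i$, and $\mathcal R_i$ is good for $y'$.

Let $\nu$ attain the first minimum in (2). Goodness gives $\nu'\in Q_i$ with $\nu'\supseteq\nu$ and
$$c_{y'}(u,\nu')+c_{y''}(\nu',\sigma)\le(1+\eta)c_{y'}(u,\nu)+c_{y''}(\nu,\sigma)\le(1+\eta)c_y(u,\sigma).$$
Apply the induction hypothesis to both halves. ∎

**Theorem 3.1.** Let $P$ have finite width $w$ and arity $k$. There is a randomized one-pass algorithm that $(1+\epsilon)$-approximates $\mathrm{ED}_P$ with probability at least $1-1/n$ and never underestimates it. It stores $\epsilon^{-w}(\log n)^{O(kw)}$ letters and $O(\log n)$-bit counters. It performs $\epsilon^{-2w}(\log n)^{O(kw)}$ operations and inclusion tests per letter.

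*Proof.* By (2), $F_i(\sigma)\ge c_{x_1\cdots x_i}(P,\sigma)$. Hence $E_i\ge\mathrm{ED}_P(x_1\cdots x_i)$.

With probability at least $1-1/N$, all the families are good. Since $N^-=0$, there is then a nonempty $\sigma'\in Q_N$ with $c_x(P,\sigma')\le(1+\eta)\mathrm{ED}_P(x)$. Lemma 3.6 gives
$$E_N\le(1+\eta)^{h+1}\mathrm{ED}_P(x)\le(1+\epsilon)\mathrm{ED}_P(x).$$
The values $E_i$ are nondecreasing, because no step of finite cost leads from the empty state to a nonempty one. So the output at the true end of the stream is correct, and the padding need not be processed.

It remains to implement Step 1. At most $h+1$ blocks $(b^-,b]$ contain the current position. When such a block begins, $Q_{b^-}$ is the current set, and we copy it. For each $R\in\mathcal R_b$ we keep a table of the states reachable from $Q_{b^-}$ by reading the part of $R$ seen so far with at most $t$ deletions. Each entry records the least number of deletions needed. When a position of $R$ arrives, we keep or delete its letter in each entry and merge equal states.

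Lemma 3.5 applies to prefixes of the members of $\mathcal R_b$, so each table has at most $K$ entries. At time $b$, the tables and the copy of $Q_{b^-}$ together give $Q_b$.

The skeletons are generated online. Each coin of the procedure belongs to a dyadic interval and affects only positions in that interval. We toss it when the interval begins and discard it when the interval ends. Each copy of $R_k$ has $O((h+1)^{2k})$ live coins at a time.

In total there are $O(hg)$ tables, and each is updated with $O(K^2)$ tests. Step 2 takes another $O(K^2)$ tests. ∎

### 3.5 Removing the randomness

Now $\Sigma_0$ is known in advance. We combine the merging scheme of Bentley and Saxe [1] with a device also used in [7]: a block is replaced by the first word that has the same summary.

Order the words over $\Sigma_0$ of each length lexicographically. For each word $y$ with $|y|\in\mathcal D$, fix a good family $\mathcal R(y)$ with at most $g$ members. One exists by Lemma 3.4. For $Q\subseteq\mathcal S$, the *signature of $y$ over $Q$* consists of

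- the length $|y|$,
- the set $Q'=Q\oplus\mathcal R(y)$, and
- the values $c_y(u,\sigma)$ for $u\in Q$ and $\sigma\in Q'$.

Let $\mathrm{rep}_Q(y)$ be the first word with the same signature over $Q$ as $y$. Write $y\approx_{Q,r}z$ if, for all $u\in Q$ and all $\sigma\in\mathcal S$, each of $c_y(u,\sigma)$ and $c_z(u,\sigma)$ is at most $(1+\eta)^r$ times the other.

**Lemma 3.7.** (i) $y\approx_{Q,1}\mathrm{rep}_Q(y)$.

(ii) Let $Q'=Q\oplus\mathcal R(z_1)$. If $y_1\approx_{Q,r}z_1$ and $y_2\approx_{Q',r}z_2$, then $y_1y_2\approx_{Q,r+1}z_1z_2$.

*Proof.* (i) Let $z=\mathrm{rep}_Q(y)$, $u\in Q$ and $\sigma\subseteq u$. Take $\sigma'$ from the goodness of $\mathcal R(y)$. Then
$$c_z(u,\sigma)\le c_z(u,\sigma')=c_y(u,\sigma')\le(1+\eta)c_y(u,\sigma).$$
The other direction is symmetric.

(ii) Fix $u\in Q$, $\sigma\in\mathcal S$, and $\nu\in\mathcal S$ with $\nu\subseteq u$. Goodness of $\mathcal R(z_1)$ gives $\nu'\in Q'$ with $\nu'\supseteq\nu$ and $c_{z_1}(u,\nu')\le(1+\eta)c_{z_1}(u,\nu)$. The two hypotheses now yield
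$$c_{z_1}(u,\nu')+c_{z_2}(\nu',\sigma)\le(1+\eta)^{r+1}\bigl(c_{y_1}(u,\nu)+c_{y_2}(\nu,\sigma)\bigr),$$
$$c_{y_1}(u,\nu')+c_{y_2}(\nu',\sigma)\le(1+\eta)^{r+1}\bigl(c_{z_1}(u,\nu)+c_{z_2}(\nu,\sigma)\bigr).$$
Minimize over $\nu$ and use (2). ∎

**Deterministic Algorithm.** Maintain a stack of words $z_1,\dots,z_q$. Put $Q^0=\{P\}$ and $Q^j=Q^{j-1}\oplus\mathcal R(z_j)$. When a letter $a$ arrives:

1. Push $\mathrm{rep}_{Q^q}(a)$.
2. While the top two words $z_{q-1},z_q$ have equal length, replace them by $\mathrm{rep}_{Q^{q-2}}(z_{q-1}z_q)$.

After $N$ letters a single word $z$ remains. Output $(1+\eta)^{2h+1}\mathrm{ED}_P(z)$.

**Theorem 3.2.** Let $P$ have finite width $w$ and arity $k$. For every set of $m$ letters, there is a deterministic, non-uniform one-pass algorithm that $(1+\epsilon)$-approximates $\mathrm{ED}_P$ on streams over these letters using $\epsilon^{-2w}(\log nm)^{O(kw)}$ bits.

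*Proof.* The memory holds only the signature of each $z_j$ over $Q^{j-1}$. This determines the stack, since $z_j$ is the first word with that signature. The stack has height at most $h+1$. By Lemma 3.5, each signature takes $O(Kw\log(m+1)+K^2h)$ bits.

The input read so far has the form $y_1\cdots y_q$, where $|y_j|=|z_j|=2^{\ell_j}$. We claim that $y_j\approx_{Q^{j-1},\,2\ell_j+1}z_j$ for every $j$. Lemma 3.7(i) establishes this for a pushed letter. In a merge, parts (ii) and (i) each add 1 to the exponent, while $\ell_j$ grows by 1. Lower entries of the stack are unaffected.

At the end $x\approx_{\{P\},2h+1}z$. By (2), the output lies between $\mathrm{ED}_P(x)$ and $(1+\eta)^{4h+2}\mathrm{ED}_P(x)\le(1+\epsilon)\mathrm{ED}_P(x)$. ∎

### 3.6 Forbidden pairs and large width

The bounds above are exponential in $w$. For $k\le2$ we can make the dependence quadratic by accepting the factor $2+\epsilon$. Following [6], we count *red* positions, each of which is matched to an earlier conflicting position. Constants in this subsection are absolute.

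A letter that is forbidden on its own must be deleted. We count such letters exactly and remove them from the alphabet. Say that position $i$ *conflicts* with a letter $b$ if $x_ib\notin P$. For a weighted set $X$ of positions and a set $V$ of letters, let $X(V)$ be the total weight of the positions that conflict with some letter of $V$. Put $\beta=1+\eta$.

The following lemma samples by peeling order, as is done for graph cuts in [17].

**Lemma 3.8.** Let $X$ have positive integer weights with total at most $2n$, and suppose its support spells a word in $P$. There is an integer-weighted $X'$, supported on $O(\eta^{-2}w^2\log^2n)$ of these positions, such that $X(V)/\beta\le X'(V)\le\beta X(V)$ for all $V$. The total weight grows by a factor of at most $\beta$.

*Proof.* Let $C_V$ be the set of support positions that conflict with some letter of $V$. Suppose the sets $C_V$ shatter a set $A$. Then each position of $A$ conflicts with a letter with which no other position of $A$ conflicts. So $A$ is irreducible, and $|A|\le w$. By the Sauer–Shelah lemma, there are at most $(n+1)^w$ distinct sets $C_V$.

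Regard $X$ as a multiset. In round $j=1,2,\dots$, choose a nonempty set of at most $w$ positions of the current support that contains a basis of it. Remove one copy of each, and give these copies rank $j$. As long as the support meets $C_V$, so does its basis. Hence every copy in $C_V$ has rank at most $X(V)$.

Keep each copy of rank $j$ independently with probability $1/\lceil j/\lambda\rceil$, and give it weight $\lceil j/\lambda\rceil$. Then $X'(V)$ has mean $X(V)$, and each of its nonconstant terms is at most $2X(V)/\lambda$. By the Chernoff bound, its relative error exceeds $\eta/2$ with probability at most $2e^{-\eta^2\lambda/24}$. The same holds for the total weight.

For a suitable $\lambda=O(\eta^{-2}w\log n)$, all these estimates hold together with probability at least $3/4$. The expected number of kept copies is at most $\sum_{j\le2n}w\lambda/j$, and Markov's inequality finishes the proof. ∎

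**Pair Algorithm.** Maintain weighted sets of positions, called buckets, each with a level. When $x_i$ arrives:

1. If some stored position conflicts with $x_i$, lower the weight of one such position by 1, discarding it at weight 0. Call $i$ red, and create an empty bucket of level 0.
2. Otherwise, create a bucket of level 0 that holds $i$ with weight 1.
3. While two buckets have the same level $\ell$, apply Lemma 3.8 to their union and replace them by the result, with level $\ell+1$.

Output $(1+\beta^h)r$, where $r$ is the number of red positions.

**Theorem 3.3.** Let $P$ have arity at most 2 and finite width $w$. There is a deterministic one-pass algorithm that $(2+\epsilon)$-approximates $\mathrm{ED}_P$ and stores $O(\epsilon^{-2}w^2\log^5n)$ letters and $O(\log n)$-bit counters. No time bound is claimed.

*Proof.* The stored positions always spell a word in $P$. Levels are at most $h$, so the total weight is at most $\beta^hn\le2n$. Thus Lemma 3.8 applies, and it gives the space bound. Let $\ell(X)$ denote the level of a bucket $X$.

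First we show $r\le\beta^h\mathrm{ED}_P(x)$. Fix an optimal deletion set $D$. Let $V_i$ be the set of letters at positions after $i$ that are not in $D$. After step $i$, consider
$$\Phi_i=\sum_X\beta^{h-\ell(X)}X(V_i)+\beta^h\,|\{j\in D:j>i\}|.$$
Merges do not increase $\Phi$. Storing $i$ does not increase it either: if $i\notin D$, it conflicts with nothing in $V_i$, and if $i\in D$, the last term pays for it. A red $i$ lowers $\Phi$ by at least 1. For $i\in D$ this comes from the last term. For $i\notin D$ it comes from the lowered weight, since $x_i\in V_{i-1}$. Hence $r\le\Phi_0=\beta^h\mathrm{ED}_P(x)$.

Next we show $\mathrm{ED}_P(x)\le(1+\beta^h)r$. Build a set $I$ from right to left. Let $W_i$ be the set of letters at positions of $I$ after $i$. Put $i$ in $I$ if it is not red and conflicts with nothing in $W_i$. Then $I$ spells a word in $P$. The quantity
$$\Psi_i=\sum_X\beta^{\ell(X)}X(W_i)$$
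is zero at both ends of the stream, and merges do not decrease it. There are three kinds of arrival.

- If $i$ is red, then $W_{i-1}=W_i$, and $\Psi$ falls by at most $\beta^h$.
- If $i\in I$, then no stored position conflicts with $x_i$, so $\Psi$ is unchanged.
- Otherwise $W_{i-1}=W_i$, and storing $i$ raises $\Psi$ by 1.

So at most $\beta^hr$ positions are of the third kind, and at most $(1+\beta^h)r$ positions lie outside $I$. The approximation factor is therefore at most $(1+\beta^h)\beta^h\le2+\epsilon$. ∎

## 4 Space lower bounds

We use the standard bound for the index problem [11]. Randomized algorithms and protocols in this section err with probability at most $1/3$.

**Fact 4.1.** Suppose Alice holds a subset $A$ of an $r$-element set and Bob holds an element $i$. A randomized protocol in which Bob decides whether $i\in A$ from a single message of Alice needs $\Omega(r)$ bits.

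### 4.1 The proof of the dichotomy

**Lemma 4.1.** Let $P$ have finite arity $k$ and width $w\le\infty$, and suppose $\min(w,n)\ge2k$. There is a set of at most $n$ letters on which randomized one-pass recognition of $P$ requires $\Omega(\min(w,n)/k)$ bits.

*Proof.* Take an irreducible word $x$ of length at least $\min(w,n)$. For each position $i$, there is a word $v$ with $(x\setminus i)v\in P$ and $xv\notin P$. Choose a forbidden subsequence of $xv$. It consists of a set $\tau_i$ of positions of $x$, which must contain $i$, followed by a subsequence $v_i$ of $v$. We have $|\tau_i|+|v_i|\le k$ and $(x\setminus i)v_i\in P$.

Join each $i$ to the other members of $\tau_i$. The resulting graph has average degree at most $2k-2$. By Turán's theorem, it has an independent set $S$ of size $r=\lfloor\min(w,n)/(2k)\rfloor$. Let $C=\bigl(\bigcup_{i\in S}\tau_i\bigr)\setminus S$.

Given $A\subseteq S$, Alice streams the subsequence of $x$ at the positions $A\cup C$ and sends the memory to Bob. Given $i\in S$, Bob appends $v_i$. If $i\in A$, then $\tau_i\subseteq A\cup C$ by independence, so the stream is not in $P$. If $i\notin A$, the stream is a subsequence of $(x\setminus i)v_i$, so it is in $P$.

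These streams have length at most $kr+k\le n$, and together they use at most $kr$ letters. Apply Fact 4.1. ∎

**Theorem 4.1.** Let $P$ be a property of finite arity over any alphabet. Exactly one of the following holds.

(a) There is a constant $C$ such that, for every $n$, every $\epsilon$ and every set of $m$ letters, a deterministic, non-uniform one-pass algorithm $(1+\epsilon)$-approximates $\mathrm{ED}_P$ on streams over these letters with $O((\epsilon^{-1}\log nm)^C)$ bits.

(b) For every sufficiently large $n$, there is a set of at most $n$ letters on which every randomized one-pass algorithm that decides whether $\mathrm{ED}_P(x)=0$ uses $\Omega(n)$ bits.

Case (a) holds if and only if $P$ has finite width.

*Proof.* Finite width gives (a) by Theorem 3.2, and infinite width gives (b) by Lemma 4.1. The two cases exclude each other, since an approximation decides whether the distance is zero. ∎

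### 4.2 The dependence on the accuracy

**Theorem 4.2.** For every fixed $w\ge3$, there is a property of width $w$ for which randomized one-pass $(1+\epsilon)$-approximation, with $\epsilon\le1/2$, needs $\Omega(\epsilon^{-(w-2)})$ bits. This holds with stream length and number of letters $O(\epsilon^{-(w-2)})$.

*Proof.* Let $s=w-1$. The letters are $a_{j,i}$ for $1\le j\le s$ and $i\ge0$, together with $b_q$ and $c_q$ for $q\in\mathbb Z_{\ge0}^s$. The forbidden words are

- $a_{j,i}\,b_q$ with $i<q_j$, and
- the letters $a_{1,i_1},\dots,a_{s,i_s}$ in any order, followed by $c_q$, where $i_j\le q_j$ for all $j$.

A word in $P$ keeps its state if we retain only one letter $a_{j,i}$ with least $i$ for each $j$ that occurs. A word outside $P$ has the state of a forbidden subsequence. So the width is $s+1=w$.

Let $d=\lceil1/\epsilon\rceil-1$, so that $(1+\epsilon)d<d+1$. Let $H$ be the set of vectors $q$ with coordinate sum $d$. It has $\Theta(d^{w-2})$ elements. Alice, holding $A\subseteq H$, streams all $a_{j,i}$ with $i\le d$, and then $c_{q'}$ for each $q'\in A$. Bob, holding $q\in H$, appends $d+1$ copies of $b_q$.

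A solution with at most $d$ deletions keeps a copy of $b_q$. It must therefore delete exactly the $d$ letters $a_{j,i}$ with $i<q_j$. What remains is in $P$ exactly when no $q'\in A$ is coordinatewise at least $q$, that is, when $q\notin A$. So the distance is $d$ if $q\notin A$, and at least $d+1$ otherwise. Apply Fact 4.1. ∎

### 4.3 Long forbidden words

Let $P_r$ consist of the words over $\{1,\dots,r\}$ that avoid the subsequence $1,2,\dots,r$. Properties of this kind have been studied in property testing [14]. A greedy scan recognizes $P_r$ with $O(\log r)$ bits.

To show that its distance is hard to approximate, we use the matrix setting of [6, 10]. Each player holds a column, and a large product set of inputs must contain an input with an exceptional row.

**Theorem 4.3.** Let $n=100r^2$ and $1\le\alpha\le r$. Every deterministic $p$-pass algorithm that $\alpha$-approximates $\mathrm{ED}_{P_r}$ uses $\Omega(\sqrt n/(p\alpha))$ bits.

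*Proof.* Let $T=100r$. A matrix $X\in\{0,1\}^{r\times T}$ defines a stream: for each column $j$ in turn, list the rows $i$ with $X_{ij}=1$. Deleting all copies of one letter leaves a word in $P_r$. So the distance is at most the number of ones in any row.

Conversely, a word in $P_r$ can be cut into $r$ consecutive, possibly empty segments such that the $i$th contains no letter $i$. To see this, make each segment as long as possible in turn. If anything remained, the letters just after the segments would spell $1,2,\dots,r$.

Extend such a cut of an optimal subsequence to the whole stream. Every letter $i$ in the $i$th segment is deleted, and fewer than $r$ columns are split. Hence
$$\mathrm{ED}_{P_r}\ \ge\ \min_\varphi\sum_{j=1}^TX_{\varphi(j),j}-r,$$
where $\varphi$ ranges over the nondecreasing maps from columns to rows.

There are at most $\binom{101r}{r}\le e^{6r}$ such maps. For a uniformly random $X$, Hoeffding's inequality shows that each sum is below $T/4$ with probability at most $e^{-T/8}$. So at least half of all matrices have distance at least $24r$.

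Suppose the algorithm uses $S$ bits. Record its memory after each column in each pass. The matrices with a given record form a product $C_1\times\dots\times C_T$ of sets of columns. Some such product contains at least a $2^{-pTS-1}$ fraction of all matrices, including one of distance at least $24r$. The output is constant on the product, so all its members have distance at least $24r/\alpha$.

Call an entry $(i,j)$ *frozen* if every column in $C_j$ has a 1 in row $i$. For each row, the product contains a matrix whose only ones in that row are frozen. So each row has at least $24r/\alpha$ frozen entries, and the product contains at most a $2^{-24r^2/\alpha}$ fraction of all matrices. Therefore $pTS+1\ge24r^2/\alpha$, which gives $S=\Omega(r/(p\alpha))$. ∎

Finally, take the union of the properties $P_r$ over disjoint alphabets. On any $m$ letters it can be recognized with $O(\log nm)$ bits, so it does not satisfy case (b) of Theorem 4.1. By Theorem 4.3, it does not satisfy case (a) either. The assumption of finite arity therefore cannot be dropped.
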